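\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,natbib}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Rp}{\mathbb{R}^+}
\newcommand{\MISE}{\mathrm{MISE}}
\newcommand{\KA}{\mathcal{K}_A}
\newcommand{\B}{\mathcal{B}}
\newcommand{\wn}[1]{\|#1\|_{w}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{\bf Mean-Centred Asymmetric Kernel Density Estimators: Risk at Every Density and the Price of Choosing the Kernel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper asks how much can be gained by devising new asymmetric kernels for positive data, and how well one can choose among them. We consider all nonnegative kernels that are centred at their mean outside a boundary zone and obey two-sided envelope bounds relative to a slowly varying bandwidth function. After a modification near the origin, this class contains the mean-centred generalised exponential (GE), gamma and reciprocal inverse-Gaussian kernels. We determine the $L^p$ risk of each such estimator up to constant factors, for every $1\le p<\infty$, every density in $L^p$ and every sample size. Its order depends on the kernel only through the bandwidth function, and no kernel in the class improves on the mean integrated squared error (MISE) of the best GE kernel by more than a constant factor. We then show that the smallest ratio between the MISE of a data-driven estimator and that of the best kernel in the class, uniformly over square integrable densities, has exact order $\log n/(\log\log n)^2$. A GE estimator with a data-driven bandwidth function attains this order.
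\end{abstract}

\section{Introduction}

Let $X_1,\ldots,X_n$ be an iid sample from a density $f$ on $\Rp=(0,\infty)$. The classical kernel density estimator (KDE) takes no account of the endpoint of the support. A standard remedy is to use an asymmetric KDE,
\[
\widehat f_K(x)=\frac1n\sum_{i=1}^nK_x(X_i),\qquad x>0,
\]
in which $K_x$ is a density on $\Rp$ concentrated near $x$.

Many families have been proposed, including gamma \citep{chen}, inverse-Gaussian and reciprocal inverse-Gaussian (RIG) \citep{scaillet}, and lognormal and Birnbaum--Saunders kernels \citep{jin}. Recently, \citet{craig} used the generalised exponential (GE) distribution function $(1-e^{-z/b})^\alpha$. Their second estimator, GE2, chooses $\alpha$ so that the kernel has mean $x$. This kernel differs from the gamma kernel in two ways: its width is nearly constant, and it remains skewed as $b\to0$. They point out that different kernels need different conditions on $f$, argue from this for a larger supply of kernels, and leave data-driven bandwidth selection open.

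Their discussion raises two questions. Can a new kernel do substantially better than the existing ones at some density? How close can one come to the best kernel when $f$ is unknown? The available theory gives expansions at smooth densities \citep{hoffmann} and worst-case rates for particular kernels \citep{bertin,ouimet}. Neither compares kernels at an arbitrary fixed density.

We answer both questions, up to constant factors, for the class $\KA$ defined in Section \ref{sec:class}. Its members are mean-centred away from the origin and satisfy envelope bounds relative to a slowly varying bandwidth function $h$. The shape of $K_x$ may change with $x$ in an arbitrary measurable way. For every square integrable density and every $n$, we prove that
\begin{equation}\label{eq:mise}
\MISE(\widehat f_K)\asymp\Phi(f,h):=\inf_g\big\{\|f-g\|_2+\|h^2g''\|_2\big\}^2+\frac1n\int_0^\infty\frac{f(x)}{h(x)}\,dx,
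\end{equation}
where $g'(0)=0$ is imposed if $h(0+)>0$. There is no remainder term, and an analogous formula holds for every $L^p$ loss with $1\le p<\infty$. Thus skewness and other features of shape affect only constants. For the second question we prove, for large $n$, that
\begin{equation}\label{eq:price}
\inf_{\widetilde f}\ \sup_{f\in L^2}\ \frac{\MISE(\widetilde f)}{\inf_{\KA}\MISE(\widehat f_K)}\asymp\frac{\log n}{(\log\log n)^2},
\end{equation}
where the outer infimum is over all estimators. It is attained, up to a constant, by a GE KDE.

The difficult half of \eqref{eq:mise} is the lower bound on the bias. Such bounds are called strong converse inequalities in approximation theory. They are known for convolutions and for operators of Bernstein type \citep{ditzian,totik,sanguesa}, with proofs that use the explicit dependence of the operator on $x$. We instead regard $K$ as the transition kernel of a martingale. We combine a drift and minorisation argument \citep{meyn} with improvement of flatness, an idea from homogenisation \citep{avellaneda}.

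As for \eqref{eq:price}, a single bandwidth can be selected at the cost of a constant factor \citep{stone,dl97}, while an unrestricted bandwidth function cannot be, under $L^1$ loss \citep{dl00}. \citet{lepski} selects bandwidth functions in the white noise model, with a benchmark in which the bias is replaced by a majorant. For square integrable densities, thresholding mimics an ideal wavelet estimator up to a factor $\log n$ \citep{reynaud}. Our benchmark is the true MISE of the best kernel, and to our knowledge the order in \eqref{eq:price} is new. Our pilot estimator belongs to the family of dyadic partition selection rules \citep{donoho,akakpo}.

Section \ref{sec:class} defines the class and the GE kernels. Section \ref{sec:risk} proves \eqref{eq:mise} and derives necessary and sufficient conditions for the rate $n^{-4/5}$. Section \ref{sec:choice} proves \eqref{eq:price}, and Section \ref{sec:end} discusses the scope of the results.

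\section{Mean-centred and generalised exponential kernels}\label{sec:class}

A kernel is a jointly measurable family $K=(K_x)_{x>0}$ of densities on $\Rp$. We write $Kg(x)=\int K_x(z)g(z)dz$. A bandwidth function is a Lipschitz function $h:\Rp\to\Rp$, and
\[
\rho(x,z)=\Big|\int_x^z\frac{du}{h(u)}\Big|
\]
is distance measured in bandwidths. The quantity $\rho(0,x)$ is finite exactly when $h(0+)>0$. We call this the boundary case.

Fix $A\ge1$. Let $\lambda=\lambda(A)\le1/(32A)$ be the small constant chosen in Section \ref{sec:risk}. The class $\KA$ consists of the pairs $(K,h)$ satisfying
\begin{enumerate}
\item[(A1)] $-\lambda\le h'(x)\le\lambda+A/\{1+\rho(0,x)\}$ almost everywhere;
\item[(A2)] $\int zK_x(z)dz\ge x$ for all $x$, with equality whenever $\rho(0,x)\ge A$;
\item[(A3)] $A^{-1}\mathbf 1\{\rho(x,z)\le1/A\}\le h(x)K_x(z)\le Ae^{-\rho(x,z)/A}$ for all $x,z$.
\end{enumerate}

For example, take the gamma kernel with shape $x/b$ and scale $b$, or the RIG kernel of \citet{scaillet}, for $x\ge2b$. For $x<2b$, use the exponential density with mean $2b$. With $h(x)=\sqrt{b(x+b)}$ we have $h'=1/\{2+\rho(0,x)\}$ and $\rho(x,z)\le2|\sqrt x-\sqrt z|/\sqrt b$. For $x\ge2b$, Stirling's formula in the first case and direct inspection in the second give
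\[
c\,\mathbf 1\{|z-x|\le\sqrt{bx}/4\}\le\sqrt{bx}\,K_x(z)\le C\exp\{-c(\sqrt x-\sqrt z)^2/b\}.
\]
So (A1)--(A3) hold with an absolute $A$. The same is true of the lognormal kernel with mean $x$ and log-scale standard deviation $b\le\lambda$, with $h(x)=bx$.

We now allow the GE kernel a variable bandwidth. Let $h$ be $\lambda$-Lipschitz with $h(0+)>0$. The \emph{GE kernel with bandwidth function $h$} is the density $K_x$ of the distribution function
\[
z\mapsto\big(1-e^{-\rho(0,z)}\big)^{\alpha(x)},
\]
where $\alpha(x)$ is the smallest $\alpha\ge1$ for which the mean is at least $x$. We denote the resulting estimator by $\widehat f_h$. For $h\equiv b$, it is GE2 with its shape parameter raised to one when $x<b$.

\begin{lemma}\label{lem:ge}
There is an absolute constant $A_0$ such that these GE kernels belong to $\KA$ for every $A\ge A_0$.
\end{lemma}

\begin{proof}
Put $t(z)=\rho(0,z)$ and $a=\log\alpha$. If $Z$ has the displayed distribution with shape $\alpha\ge1$, then $t(Z)$ has density
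\[
q(t)=e^{a-t}(1-e^{-t})^{\alpha-1}\le e^{1+a-t}\exp(-e^{a-t})\le Ce^{-|t-a|}.
\]
Since $|h'|\le\lambda$, we have $h(z)/h(x)\le e^{\lambda\rho(x,z)}$. Hence $|z-x|\le Ch(x)e^{\rho(x,z)/4}$, and $|z-x|\ge ch(x)$ when $\rho(x,z)\ge1$.

If $a\ge t(x)+C_1$, then $\E(x-Z)_+\le Ce^{-C_1}h(x)$ and $\E(Z-x)_+\ge c(1-Ce^{-C_1})h(x)$. Thus $\E Z>x$ for a large absolute $C_1$. In the same way, $\E Z<x$ if $a\le t(x)-C_1$. The mean is continuous and increasing in $\alpha$. Therefore $|\log\alpha(x)-t(x)|\le C_1$, and the mean equals $x$ when $t(x)\ge C_1$. This gives (A2) and, because $K_x(z)=q(t(z))/h(z)$, the upper bound in (A3).

The lower bound is immediate if $\alpha(x)=1$. Otherwise $x$ exceeds the mean for $\alpha=1$, so $t(x)\ge c$. For $|t-t(x)|\le c/2$ we then have $q(t)\ge e^{a-t}\exp(-Ce^{a-t})\ge c'$.
\end{proof}

We enlarge $A_0$ to cover the preceding examples, and assume $A\ge A_0$ from now on.

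\begin{remark}
GE2 does need a modification near the origin. Its shape parameter is at most $1/2$ when $x\le(2-2\log2)b$, and $K_x^2$ is then not integrable at zero. If $f$ is bounded away from zero near the origin, the unmodified estimator therefore has infinite MISE, and the approximate MISE in \citet{craig} does not describe it. Corollary \ref{cor:rates} gives a GE estimator that has the intended rate.
\end{remark}

\section{Bias and risk at every density}\label{sec:risk}

For $1\le p<\infty$, define
\[
\B_p(f,h)=\inf_g\big\{\|f-g\|_p+\|h^2g''\|_p\big\},
\]
where $g'$ is locally absolutely continuous, and $g'(0+)=0$ in the boundary case. The symbol $\asymp$ denotes two-sided bounds with constants depending only on $A$ and $p$.

\begin{theorem}\label{thm:bias}
If $\lambda(A)$ is small enough, then for all $(K,h)\in\KA$, $1\le p<\infty$ and $f\in L^p$,
\[
\|Kf-f\|_p\asymp\B_p(f,h).
\]
\end{theorem}

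\begin{proof}
Take $\lambda=1/R$, where $R$ is large in terms of $A$. We will enlarge $R$ finitely many times, here and in later proofs. In this proof $c$ and $C$ depend only on $A$, while $C_R$ may also depend on $R$.

\emph{Step 1: blocks.} Let $t(x)=\rho(0,x)$ in the boundary case and $t(x)=\int_1^xdu/h(u)$ otherwise. Then $d\log h/dt=h'$. With $\rho=\rho(x,z)$, condition (A1) gives
\[
h(z)/h(x)\le(1+\rho)^Ae^{\lambda\rho}\le Ce^{\rho/(16A)},\qquad|z-x|\le Ch(x)e^{\rho/(16A)}.
\]
By (A3), a variable $Z$ with density $K_x$ therefore satisfies
\begin{equation}\label{eq:mom}
\mathrm{Var}(Z)\ge ch(x)^2,\qquad\E(Z-x)^4\le Ch(x)^4.
\end{equation}

Let $B_j=\{jR\le t<(j+1)R\}$, $w_j=|B_j|$ and $J_j=B_j\cup B_{j+1}$. Here $j\ge0$ in the boundary case and $j\in\mathbb Z$ otherwise. The derivative $d\log h/dt$ is at least $-1/R$ everywhere, and at most $C/R$ where $\rho(0,x)\ge R/4$. Hence
\begin{equation}\label{eq:geom}
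w_{j\pm1}\le Cw_j,\qquad R^{-C}w_j\le h\le Cw_j/R\ \text{ on }B_j,
\end{equation}
and $h\ge cw_j/R$ at the points of $B_j$ with $\rho(0,x)\ge R/4$. In particular,
\begin{equation}\label{eq:tail}
K_x(z)\le R^Cw_j^{-1}e^{-\rho(x,z)/A},\qquad x\in B_j.
\end{equation}

For sequences, put $\wn a=(\sum_jw_j|a_j|^p)^{1/p}$ and $(Sa)_j=\sum_k\eta^{|j-k|}a_k$. By \eqref{eq:geom}, we can fix $\eta=\eta(A)>0$ so that $\wn{Sa}\le3\wn a$. Points of $B_i$ and $B_j$ are at $\rho$-distance at least $(|i-j|-1)R$. So for large $R$, \eqref{eq:tail} gives $\sup_{B_j}|Kg|\le C_R(Sa)_j$, where $a_i$ is the average of $|g|$ on $B_i$. Thus
\begin{equation}\label{eq:amal}
\wn{(\sup\nolimits_{B_j}|Kg|)_j}\le C_R\|g\|_p.
\end{equation}

Let $\mathcal L_j$ be the affine functions, except that $\mathcal L_0$ is the constants in the boundary case. Define
\[
D_j=\min_{\ell\in\mathcal L_j}\|f-\ell\|_{L^p(J_j)},\qquad d_j=w_j^{-1/p}D_j,\qquad\Omega(f)=\wn d,
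\]
and let $\ell_j$ be a minimiser. The affine function $\ell_k-\ell_{k+1}$ is bounded by $C(d_k+d_{k+1})$ on $B_{k+1}$, and hence by $C^{|i-k|+1}(d_k+d_{k+1})$ on $B_i$. Telescoping gives
\begin{equation}\label{eq:chain}
w_i^{-1/p}\|f-\ell_j\|_{L^p(B_i)}\le C^{|i-j|+1}\sum_{k=i\wedge j}^{i\vee j}d_k.
\end{equation}
The same inequality holds for approximation in the supremum norm.

\emph{Step 2: the upper bound.} For an admissible $g$, approximation by a tangent line gives $D_j\le\|f-g\|_{L^p(J_j)}+C_R\|h^2g''\|_{L^p(J_j)}$. For $j=0$ in the boundary case, we use the horizontal tangent at the origin. Conversely, put $g=\ell_j+\chi_j(\ell_{j+1}-\ell_j)$ on $B_{j+1}$, where $\chi_j$ is a fixed smooth step from 0 to 1 rescaled to $B_{j+1}$. In the boundary case put $g=\ell_0$ on $B_0$. On $B_{j+1}$, both $f-g$ and $h^2g''$ have norm at most $C(D_j+D_{j+1})$. Thus $\Omega(f)\asymp\B_p(f,h)$.

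By (A2), $K\ell_j=\ell_j$ on $B_j$, so that $|Kf-f|\le|f-\ell_j|+K|f-\ell_j|$ there. By \eqref{eq:tail} and \eqref{eq:chain}, the last term is at most $C_R(Sd)_j$. Hence $\|Kf-f\|_p\le C_R\Omega(f)$.

\emph{Step 3: nearly invariant functions are nearly affine.} Let $U_j=\{(j-\frac12)R\le t\le(j+\frac52)R\}$. We claim that if $|u|\le M$ on $\Rp$ and $|Ku-u|\le\delta$ on $U_j$, then
\begin{equation}\label{eq:flat}
\min_{\ell\in\mathcal L_j}\sup_{J_j}|u-\ell|\le CR^{-1/4}M+R^C\delta.
\end{equation}
Rescale so that $w_j=R$. Then $|U_j|\le CR$, and $R^{-C}\le h\le C$ on $U_j$. Let $(Z_k)$ be the Markov chain with kernel $K$ and $Z_0=x$. It is a martingale while in $U_j$, except when $j=0$ in the boundary case. It is then a positive submartingale.

(a) Let $\tau$ be the exit time from an interval $W\subset U_j$ containing $x$. For an integer $m$, put $O_m=\mathrm{dist}(Z_{\tau\wedge m},W)$ and $\Sigma_m=\E\sum_{k<\tau\wedge m}h(Z_k)^2$. The distance $O_m$ is at most the last jump, so \eqref{eq:mom} gives $\E O_m^4\le C\Sigma_m$. In both the martingale and the submartingale case, $(Z_k-\inf U_j)^2$ has drift at least $ch(Z_k)^2$. Hence $c\Sigma_m\le CR^2+C\Sigma_m^{1/2}$, and so $\Sigma_m\le CR^2$. With $O=\mathrm{dist}(Z_\tau,W)$, it follows that
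\begin{equation}\label{eq:exit}
\E\tau\le R^C,\qquad\E O\le CR^{1/2},\qquad|u(x)-\E u(Z_\sigma)|\le R^C\delta
\end{equation}
for every stopping time $\sigma\le\tau$.

(b) Let $y\ne0$ be an endpoint of $J_j$. On an interval $W=[y-cR,y+cR]\subset U_j$, the chain is a martingale, $c\le h\le C$, and $K_x(z)\ge c$ for $|z-x|\le c$. Put $V(z)=|z-y|^{1/2}$. For $x\in W$ with $r=|x-y|\ge2$, concavity on each side of $y$ gives
\[
V(x+\xi)-V(x)-V'(x)\xi\le-cr^{-3/2}\xi^2\mathbf 1\{|\xi|\le1\}+2|\xi|\mathbf 1\{|\xi|>r\}.
\]
Thus $KV(x)-V(x)\le-cr^{-3/2}+Cr^{-3}$. So $KV\le V$ on $W\setminus I$, where $I=[y-D,y+D]$ and $D=D(A)$.

Stop the chain when it enters $I$ or leaves $W$. The supermartingale inequality shows that it leaves $W$ first with probability at most $CR^{-1/2}V(x)$. By \eqref{eq:exit},
\begin{equation}\label{eq:range}
\mathrm{dist}\big(u(x),[\inf\nolimits_Iu,\sup\nolimits_Iu]\big)\le CMR^{-1/2}V(x)+R^C\delta.
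\end{equation}
This also holds, trivially, for $x\notin W$.

The lower bound on $K$ provides $k=k(A)$ such that the laws of $Z_{k\wedge\tau}$ from any two starting points in $I$ have a common component of mass $c$. Under both laws $\E V(Z_{k\wedge\tau})\le C$. Cancelling the common component, and using \eqref{eq:exit} and \eqref{eq:range}, we obtain
\[
\mathrm{osc}_Iu\le(1-c)\,\mathrm{osc}_Iu+CMR^{-1/2}+R^C\delta.
\]
Together with \eqref{eq:range}, this proves that
\begin{equation}\label{eq:holder}
|u(x)-u(y)|\le CMR^{-1/2}(1+|x-y|^{1/2})+R^C\delta,\qquad x>0.
\end{equation}

(c) Let $\ell\in\mathcal L_j$ agree with $u$ at the nonzero endpoints of $J_j$. Then $|\ell'|\le2M/R$. Let $\tau$ be the exit time from $J_j$. We have $\ell(x)=\E\ell(Z_\tau)$, because either $\ell$ is constant or the stopped chain is an $L^2$-bounded martingale. The chain exits through a nonzero endpoint. So \eqref{eq:exit} and \eqref{eq:holder} give, for $x\in J_j$,
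\[
|u(x)-\ell(x)|\le\E\big\{CMR^{-1/2}(1+O^{1/2})+2MO/R\big\}+R^C\delta\le CR^{-1/4}M+R^C\delta.
\]
This is \eqref{eq:flat}.

\emph{Step 4: the lower bound.} Put $v=Kf$ and
\[
e_j=\min_{\ell\in\mathcal L_j}\sup_{J_j}|v-\ell|,\qquad r_j=\sup_{B_j}|Kv-v|.
\]
Since $Kv-v=K(Kf-f)$, inequality \eqref{eq:amal} shows that $\wn e<\infty$ and $\wn r\le C_R\|Kf-f\|_p$.

Let $\ell_j^*$ attain $e_j$. Apply \eqref{eq:flat} to the function $u$ that equals $v-\ell_j^*$ on $B_{j-1}\cup\cdots\cup B_{j+2}$ and zero elsewhere. By \eqref{eq:chain}, we may take $M=C\sum_{|k-j|\le2}e_k$. Each remaining block $B_i$ is at $\rho$-distance at least $|i-j|R/6$ from $U_j$, and $K\ell_j^*=\ell_j^*$ on $U_j$. So by \eqref{eq:tail} and \eqref{eq:chain} we may take
\[
\delta=\sum_{|i-j|\le2}r_i+R^C\sum_{|i-j|\ge2}\big(Ce^{-R/(6A)}\big)^{|i-j|}\sum_{k=i\wedge j}^{i\vee j}e_k.
\]
For large $R$, \eqref{eq:flat} now yields
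\[
e_j\le\tfrac16(Se)_j+C_R\sum_{|i-j|\le2}r_i.
\]
Taking norms and absorbing the first term gives $\wn e\le C_R\|Kf-f\|_p$. Finally, $D_j\le\|f-v\|_{L^p(J_j)}+Cw_j^{1/p}e_j$, and hence $\Omega(f)\le C_R\|Kf-f\|_p$.
\end{proof}

From now on, constants may depend on $R=R(A)$ unless we say otherwise. Let $N_I$ be the number of observations in a set $I$, and let $P(I)=\int_If$. Let $N(x)$ be the number of observations within $\rho$-distance one of $x$.

\begin{theorem}\label{thm:risk}
For all $(K,h)\in\KA$, $1\le p<\infty$, densities $f\in L^p$ and $n\ge1$,
\[
\E\|\widehat f_K-f\|_p^p\asymp\B_p(f,h)^p+\int_0^\infty\frac{\E\{N(x)^{p/2}\}}{\{nh(x)\}^p}\,dx.
\]
In particular, \eqref{eq:mise} holds.
\end{theorem}

\begin{proof}
Divide each $B_j$ into $\lceil RA\rceil$ cells of equal $\rho$-length, and let $I_j$ be the most probable one. Then $|I_j|\asymp w_j$ and $\E N_{I_j}^{p/2}\asymp\E N_{B_j}^{p/2}$. It follows that the integral in the statement is comparable to $\sum_jv_j$, where $v_j=n^{-p}w_j^{1-p}\E N_{B_j}^{p/2}$. For $p=2$ this is comparable to $n^{-1}\int f/h$.

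By Jensen's and the triangle inequality, the risk is comparable to $\|Kf-f\|_p^p+\mathcal S$, where $\mathcal S=\E\|\widehat f_K-Kf\|_p^p$. Let $(X_i')$ be an independent copy of the sample. Symmetrisation and Khintchine's inequality give
\[
\mathcal S\asymp n^{-p}\int\E\Big[\sum_i\{K_x(X_i)-K_x(X_i')\}^2\Big]^{p/2}dx.
\]
For $x\in B_j$, \eqref{eq:tail} gives $\{\sum_iK_x(X_i)^2\}^{1/2}\le C\sum_k\eta^{|j-k|}w_k^{-1}N_{B_k}^{1/2}$. Minkowski's inequality and the bound on the operator $S$ yield $\mathcal S\le C\sum_jv_j$.

For the reverse inequality, choose $D=D(A)$ with $Ae^{-D/A}\le1/(2A)$. Let $\widetilde I_j$ be the $D$-neighbourhood of $I_j$ for the distance $\rho$.

Suppose first that $P(\widetilde I_j)\le1/2$. For $x\in I_j$, every $i$ with $X_i\in I_j$ and $X_i'\notin\widetilde I_j$ contributes at least $\{2Ah(x)\}^{-2}$ to the sum of squares. The number of these $i$ stochastically dominates the number of the other $i$ with $X_i\in I_j$. Its moment of order $p/2$ is therefore at least $c\E N_{I_j}^{p/2}$. Thus $I_j$ contributes at least $cv_j$ to $\mathcal S$.

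Suppose next that $P(\widetilde I_j)>1/2$. We have $\widetilde I_j\subset J_k$ for some $k\in\{j-1,j\}$, and $|\widetilde I_j|\le Cw_k/R$ with $C$ independent of $R$. Put $\epsilon=\int_{J_k}|f-\ell_k|$. Since $\ell_k$ is affine,
\[
\tfrac12\le\epsilon+\int_{\widetilde I_j}|\ell_k|\le\epsilon+\frac CR(1+\epsilon).
\]
For large $R$ this forces $\epsilon\ge1/4$, so $D_k^p\ge cw_j^{1-p}\ge cv_j$.

Hence $\sum_jv_j\le C\{\mathcal S+\Omega(f)^p\}$, and Theorem \ref{thm:bias} completes the proof.
\end{proof}

Two kernels with the same bandwidth function thus have comparable risks at every density. In the rest of the paper $p=2$, $\|\cdot\|=\|\cdot\|_2$, and $f$ is a square integrable density. Let $\mathcal H$ be the countable set of functions $\min_{i\le k}(b_i+\lambda|x-y_i|)$ with rational $b_i>0$ and $y_i\ge0$.

\begin{corollary}\label{cor:ge}
For every $f$ and $n$, $\ \inf_{h\in\mathcal H}\MISE(\widehat f_h)\asymp\inf_{\KA}\MISE(\widehat f_K)$.
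\end{corollary}

\begin{proof}
Lemma \ref{lem:ge} gives one inequality. For the other, let $(K,h)\in\KA$. The function $h^\circ=\lambda h/(A+1)$ is $\lambda$-Lipschitz, so some sequence $h_k\in\mathcal H$ decreases to it locally uniformly. Then $\int f/h_k\le C\int f/h$.

Let $f_m$ be the restriction of $f$ to the blocks with $|j|\le m$. The construction in Step 2 above, applied to $f_m$, gives a function $g$ with
\[
\|f-g\|+\|h^2g''\|\le C\Omega(f)+C\|f-f_m\|.
\]
This $g$ is constant near zero, and $g''$ is bounded with compact support in $\Rp$. Letting $k\to\infty$ and then $m\to\infty$ gives $\limsup_k\Phi(f,h_k)\le C\Phi(f,h)$. Now apply \eqref{eq:mise}.
\end{proof}

The usual sufficient conditions for the optimal rate can now be replaced by exact ones. Derivatives are understood in the weak sense.

\begin{corollary}\label{cor:rates}
Let $f$ be a square integrable density.
\begin{enumerate}
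\item[(i)] The GE KDE with $h\equiv b$ satisfies $\inf_b\MISE=O(n^{-4/5})$ if and only if $f''\in L^2$ and $f'(0)=0$.
\item[(ii)] The gamma and RIG KDEs of Section \ref{sec:class} satisfy $\inf_b\MISE=O(n^{-4/5})$ if and only if $xf''(x)\in L^2$.
\item[(iii)] The GE KDE with $h(x)=\min(b,b^2+\lambda x)$ and $b=n^{-1/5}$ has MISE $O(n^{-4/5})$ whenever $f''\in L^2$.
\end{enumerate}
\end{corollary}

\begin{proof}
(i) For sufficiency, take $g=f$ in \eqref{eq:mise}. Conversely, the variance term forces $b\ge cn^{-1/5}$. The bias term then provides $g_n\to f$ in $L^2$ with $\|g_n''\|\le C$ and $g_n'(0)=0$. Weak compactness in the Sobolev space $H^2$ gives the conclusion.

(ii) The variance term forces $b\ge cn^{-2/5}$, and necessity follows in the same way. If $xf''\in L^2$, then $f'(x)\to0$ at infinity, and Hardy's inequality gives $\|f'\|\le2\|xf''\|$. Thus $f$ is bounded and $\int f/h=O(b^{-1/2})$. Also $D_0\le Cb\|f'\|$, and $D_j\le Cb\|xf''\|_{L^2(J_j)}$ for $j\ge1$. Take $b=n^{-2/5}$.

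(iii) Take $g=f-f'(0)b^2\chi(x/b^2)$, where $\chi$ is smooth, vanishes beyond 1, and has $\chi'(0)=1$. This gives $\B_2=O(b^2)$. Since $f$ is bounded, $\int f/h\le b^{-1}+O(\log(1/b))$.
\end{proof}

\section{A data-driven GE KDE with optimal MISE ratio}\label{sec:choice}

For $n\ge3$, write
\[
L=\frac{\log n}{\log\log n},\qquad\Gamma_n=\frac{\log n}{(\log\log n)^2},\qquad\MISE^*(f)=\inf_{\KA}\MISE(\widehat f_K).
\]
We begin with the obstruction. It is a narrow spike that the best kernel resolves cheaply but that the data cannot locate.

\begin{theorem}\label{thm:lower}
There is $c=c(A)>0$ such that, for all large $n$ and every estimator $\widetilde f$, some bounded density $f$ satisfies $\MISE(\widetilde f)\ge c\,\Gamma_n\MISE^*(f)$.
\end{theorem}

\begin{proof}
Put $H=L/4$ and
\[
f_v=(1-H/n)\mathbf 1_{[1,2)}+H\,\mathbf 1_{[1+(v-1)/n,\,1+v/n)},\qquad v=1,\ldots,n.
\]
The Kullback--Leibler divergence of a sample from $f_v$ relative to a uniform sample on $[1,2)$ is at most $(H+1)\log(H+1)=\{\frac14+o(1)\}\log n$. By Fano's inequality, every estimator of $v$ errs with probability at least $1/2$ for some $v$. Distinct $f_v$ are at squared distance $2H^2/n$. Hence $\MISE(\widetilde f)\ge H^2/(4n)$ at some $f_v$.

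Let $\epsilon=1/(nH)$, and let $h(x)$ be $\epsilon$ plus $\lambda$ times the distance from $x$ to the jumps of $f_v$. Mollifying $f_v$ at scale $\epsilon$ shows that $\B_2(f_v,h)^2\le CH^2\epsilon=CH/n$. Moreover,
\[
\int f_v/h\le C\log(1/\epsilon)+CH\log(1+H)\le C\log n.
\]
By Lemma \ref{lem:ge} and \eqref{eq:mise}, $\MISE^*(f_v)\le Cn^{-1}\log n$. The result follows because $L^2/\log n=\Gamma_n$.
\end{proof}

We next construct an estimator that attains this bound. Consider the dyadic intervals $I=(k2^m,(k+1)2^m]$, with $k\ge0$ and $m\in\mathbb Z$. A \emph{tree} is a set of these intervals that contains the parent of each of its members. Let $\varphi_I$ be an orthonormal pair of functions that are supported on $I$, affine on each half of $I$, and orthogonal to affine functions. Together these pairs form an orthonormal basis of $L^2(\Rp)$ \citep{alpert}. Define
\[
\theta_I=\int f\varphi_I,\quad\widehat\theta_I=\frac1n\sum_i\varphi_I(X_i),\quad m_I=nP(I),\quad s_I=\frac{m_I}{n^2|I|},\quad\widehat s_I=\frac{N_I}{n^2|I|}.
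\]
Since $|\varphi_I|\le C|I|^{-1/2}$,
\begin{equation}\label{eq:coef}
\E|\widehat\theta_I-\theta_I|^2\le Cs_I,\qquad|\theta_I|^2\le Cm_Is_I,\qquad|\widehat\theta_I|^2\le CN_I\widehat s_I.
\end{equation}

Let $\kappa\ge36$ be a large absolute constant, and put $T_0=\{I:N_I\ge\kappa L\}$. Almost surely, $T_0$ is finite apart from the chain of long intervals $(0,2^m]$, along which $\sum1/|I|$ converges. We can therefore choose a tree $\widehat T\subset T_0$, possibly empty, that maximises
\begin{equation}\label{eq:crit}
\sum_{I\in T}\big(|\widehat\theta_I|^2-\kappa L^{2/3}\widehat s_I\big).
\end{equation}
The pilot estimator is $\widetilde f=\sum_{I\in\widehat T}\widehat\theta_I\cdot\varphi_I$. Finally, let $\widehat h$ be the first element, in a fixed enumeration of $\mathcal H$, for which
\[
\|\widehat f_{\widehat h}-\widetilde f\|\le\inf_{h\in\mathcal H}\|\widehat f_h-\widetilde f\|+(n\max\nolimits_iX_i)^{-1/2}.
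\]

\begin{theorem}\label{thm:upper}
There is $C=C(A)$ such that, for every square integrable density $f$ and every $n\ge3$,
\[
\E\|\widehat f_{\widehat h}-f\|^2\le C\,\Gamma_n\MISE^*(f).
\]
\end{theorem}

\begin{proof}
Fix $(K,h)\in\KA$ and put $\Phi=\Phi(f,h)$. We first show that $\E\|\widetilde f-f\|^2\le C\Gamma_n\Phi$. Let $\Pi_J$ denote projection onto the affine functions on $J$. It also acts on the empirical measure $P_n$.

\emph{Step 1: a reference tree.} Let $T^*=\{I:|I|>\inf_Ih\}$. On any $I\in T^*$ we have $h\le C|I|$, by (A1). Summing a geometric series at each point gives $\sum_{T^*}s_I\le Cn^{-1}\int f/h$. Call the maximal intervals outside $T^*$ \emph{leaves}. They partition $\Rp$, and each has $\rho$-length between $c$ and $1$.

On each leaf $I_0$ we claim that $f=\ell+g$, where $\ell$ is affine, $a\le\ell\le2a$ for some $a\ge0$, and $\|g\|_{L^2(I_0)}\le3D_j$ for some $j$ with $I_0\subset J_j$. Choose $j$ so that $I_0$ is at $\rho$-distance at least $R/4$ from the nonzero endpoints of $J_j$. If $\ell_j$ satisfies the required inequalities, take $\ell=\ell_j$. This is always so when $\ell_j$ is constant. Otherwise $\ell_j$ is negative somewhere within distance $|I_0|$ of $I_0$. For large $R$, $J_j$ then contains an interval of length $|I_0|$ on which $\ell_j\le-\frac12\sup_{I_0}|\ell_j|$. Since $f\ge0$, this gives $\|\ell_j\|_{L^2(I_0)}\le2D_j$, and we take $\ell=0$.

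Each $J_j$ contains boundedly many leaves, and the values of $s$ at the children of $I$ sum to $2s_I$. Hence
\begin{equation}\label{eq:ref}
\sum_{I\in T^*}s_I+\sum_{I_0}\big(s_{I_0}+\|g\|_{L^2(I_0)}^2\big)\le C\Phi.
\end{equation}
We have $\sum_{I\subset I_0}|\theta_I|^2\le\|g\|_{L^2(I_0)}^2$ and $m_I\le n$. So \eqref{eq:coef} and \eqref{eq:ref} also give
\begin{equation}\label{eq:norm}
\|f\|^2\le Cn\Phi.
\end{equation}

\emph{Step 2: intervals with few observations.} This step determines the rate. We show that, for $2\le M<n$,
\begin{equation}\label{eq:sparse}
\sum_{I:\,m_I\le M}|\theta_I|^2\le C\frac M{\log M}\Phi.
\end{equation}
The left side equals $\sum_J\|f-\Pi_Jf\|_{L^2(J)}^2$, summed over the disjoint maximal intervals $J$ with $m_J\le M$.

Group the blocks into windows $W=\bigcup_{ik\le j<(i+1)k}B_j$, where $k$ will be chosen below. Put $\ell_W=\ell_{ik}$, and let $\Delta_W$ be the $L^2$ norm of $f-\ell_W$ on $W$ and its neighbouring windows. By \eqref{eq:chain}, $\sum_W\Delta_W^2\le C^k\Phi$. The intervals $J$ contained in $W$ contribute at most $\Delta_W^2$ in total.

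At most two other intervals $J$ meet $W$. They cover a set $E_W\subset W$ with $P(E_W)\le2M/n$, and it remains to bound $\sum_W\int_{E_W}f^2$. Let $y=\sup_W(\ell_W)_+$, so that $f\le|f-\ell_W|+y$ on $W$. If $y=0$, then $\int_Wf^2\le\Delta_W^2$. Otherwise $\ell_W\ge y$ throughout some neighbouring window $W'$, because $\ell_W$ is monotone, and is constant for the first window in the boundary case. There are two possibilities.

If $\int_{W'}f/h\ge kRy/4$, then
\[
\int_{E_W}f^2\le\Delta_W^2+2yP(E_W)\le\Delta_W^2+\frac{CM}{kn}\int_{W'}\frac fh.
\]
If not, Markov's inequality shows that $f\le y/2$ on at least half of $W'$ for the measure $dx/h$. By \eqref{eq:geom}, this set has length at least $C^{-k}|W|$. Thus $y^2|W|\le C^k\Delta_W^2$, and $\int_Wf^2\le C^k\Delta_W^2$.

Summing over $W$ bounds the left side of \eqref{eq:sparse} by $(C^k+CM/k)\Phi$. Taking $k=\lceil c\log M\rceil$ with $c$ small proves \eqref{eq:sparse}.

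\emph{Step 3: a likely event.} Let $G$ be the event that
\[
L^{-1/3}m_I\le N_I\le L^{1/3}m_I\quad\text{for all }I\in T_0.
\]
Transform the sample to a uniform one. If the upper inequality fails with $N_I=N\ge\kappa L$, some observation has $N-1$ others within distance $N/(nL^{1/3})$ to its right. For large $n$, a union bound shows that this has probability at most
\[
n^2(2eL^{-1/3})^{\kappa L-1}=n^{2-\kappa/3+o(1)}.
\]
If the lower inequality fails and $n$ is large, some interval $(i/n,(i+k)/n)$ with $k\ge\kappa L^{4/3}-2$ contains at most $k/2$ observations. By Chernoff's bound, this has probability at most $n^2\exp\{-(\kappa L^{4/3}-2)/8\}$. Hence $\Pr(G^c)\le n^{-8}$ for $n\ge n_0$, where $n_0$ is absolute.

If $n<6$, then $\widetilde f=0$. Otherwise let $d$ be the smallest range of six observations. Every $I\in T_0$ has length at least $d$, and $\sum N_I^2\le n^2$ over the intervals of any given length. So \eqref{eq:coef} gives $\|\widetilde f\|^2\le C/d$. An interval of length $u$ has probability at most $\sqrt u\|f\|$, whence $\Pr(d\le u)\le n^6(u\|f\|^2)^{5/2}$. Therefore
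\[
\E\|\widetilde f-f\|^4\le Cn^6\|f\|^4.
\]
By \eqref{eq:norm}, this settles the case $n<n_0$. For $n\ge n_0$, it gives $\E(\|\widetilde f-f\|^2\mathbf 1_{G^c})\le C\Phi$ by the Cauchy--Schwarz inequality. We now assume that $n\ge n_0$, with $n_0$ so large that $2\kappa L<n$.

\emph{Step 4: coefficients in $T^*$.} Comparing $\widehat T$ with the tree $\widehat T\cup(T^*\cap T_0)$ in \eqref{eq:crit} gives
\[
\sum_{(T^*\cap T_0)\setminus\widehat T}|\widehat\theta_I|^2\le\kappa L^{2/3}\sum_{T^*}\widehat s_I.
\]
By \eqref{eq:coef} and \eqref{eq:ref}, the expected squared error over $T^*\cap T_0$ is at most $CL^{2/3}\Phi$.

For $I\in T^*\setminus T_0$, the squared error is $|\theta_I|^2$. The intervals with $m_I\le2\kappa L$ contribute at most $C\Gamma_n\Phi$, by \eqref{eq:sparse}. For each of the others,
\[
|\theta_I|^2\Pr(I\notin T_0)\le Cm_Is_Ie^{-m_I/8}\le Cs_I.
\]
The expected total over $T^*$ is thus at most $C\Gamma_n\Phi$.

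\emph{Step 5: coefficients below a leaf.} Work on $G$, and fix a leaf $I_0$ with its $\ell$, $a$ and $g$. In this step norms are over $I_0$, and constants are absolute and independent of $\kappa$. Put
\[
T_1=\{I\in\widehat T:I\subset I_0\},\qquad Q=\sum_{I\in T_1}|\widehat\theta_I|^2.
\]
The squared error over the intervals $I\subset I_0$ is at most $2Q+2\|g\|^2$. Suppose that $T_1$ is not empty. Deleting it cannot increase \eqref{eq:crit}, so
\begin{equation}\label{eq:pen}
\kappa L^{2/3}\sum_{I\in T_1}\widehat s_I\le Q.
\end{equation}
Let $\mathcal P$ be the partition of $I_0$ obtained by bisecting the members of $T_1$. Then $Q$ is the squared distance from $\sum_{J\in\mathcal P}\Pi_JP_n$ to the affine functions. Hence
\begin{equation}\label{eq:Q}
Q\le2\|g\|^2+2\sum_{J\in\mathcal P}\chi_J,\qquad\chi_J=\|\Pi_J(P_n-f)\|^2=\frac3{n^2|J|}\big(\xi_{J1}^2+\xi_{J2}^2\big).
\end{equation}
Here $\xi_{Jr}=\sum_i\phi_{Jr}(X_i)-n\int f\phi_{Jr}$, where $\phi_{J1},\phi_{J2}$ are orthogonal affine functions on $J$ with squared norm $|J|/3$. They are bounded by one. If the parent $J'$ of $J$ belongs to $T_0$, then on $G$
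\begin{equation}\label{eq:parent}
|\xi_{Jr}|\le N_J+m_J\le2L^{1/3}m_{J'}.
\end{equation}

Call $I\subset I_0$ \emph{regular} if the average of $|g|$ is less than $a/2$ on every dyadic interval between $I$ and $I_0$, inclusive. Let $g^*$ be the dyadic maximal function of $g$ on $I_0$. If $J\in\mathcal P$ and $J'$ is not regular, then $a\le2g^*$ on $J$. So the average of $f$ on $J'$ is at most $5\inf_Jg^*$, and \eqref{eq:parent} gives $\chi_J\le CL^{2/3}\int_J(g^*)^2$. By Doob's inequality, these cells contribute at most $CL^{2/3}\|g\|^2$.

The other cells belong to the partition generated by the regular members of $T_1$. These members form a subtree rooted at $I_0$, say of size $k$, and we may assume $k\ge1$. The average of $f$ on a regular interval lies in $[a/2,3a]$. Thus $a/n\le2s_{I_0}$, and $\widehat s_I\ge L^{-1/3}a/(2n)$ for regular $I\in T_1$. By \eqref{eq:pen},
\begin{equation}\label{eq:k}
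ka/n\le2Q/(\kappa L^{1/3}).
\end{equation}
By \eqref{eq:parent}, every cell $J$ of the partition generated by this subtree satisfies
\begin{equation}\label{eq:W}
N_J+m_J\le W_J:=12L^{1/3}na|J|.
\end{equation}

To control these cells we use the method of mixtures \citep{pena}. Fix $r$ and a deterministic subtree of size $k$, with its $k+1$ cells. Apply the inequality $e^{u-u^2/2}\le1+u+u^2/2$ to $u=\sum_J\beta_J\phi_{Jr}(X_i)$. Since the cells are disjoint, we obtain
\[
\E\exp\sum_J\big\{\beta_J\xi_{Jr}-\tfrac12\beta_J^2(N_J+m_J)\big\}\le1
\]
for all real $\beta_J$. Restrict to the event $\mathcal E$ that \eqref{eq:W} holds for all the cells, and integrate over independent $\beta_J\sim N(0,1/W_J)$. This gives
\[
\E\Big[\mathbf 1_{\mathcal E}\exp\sum_J\frac{\xi_{Jr}^2}{4W_J}\Big]\le2^{(k+1)/2}\le2^k.
\]
Let $Y_r$ be the supremum of $\mathbf 1_{\mathcal E}\{\sum_J\xi_{Jr}^2/(4W_J)-3k\}_+$ over all finite subtrees rooted at $I_0$. There are at most $4^k$ subtrees of size $k$, so $\E e^{Y_r}\le1+\sum_{k\ge1}(8e^{-3})^k\le2$.

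The cells with a regular parent therefore contribute at most $CL^{1/3}(a/n)(k+Y_1+Y_2)$ to \eqref{eq:Q}. With \eqref{eq:k}, we arrive at
\[
Q\le CL^{2/3}\|g\|^2+(C/\kappa)Q+CL^{1/3}s_{I_0}(Y_1+Y_2).
\]
Choose $\kappa\ge2C$, take expectations, and sum over the leaves using \eqref{eq:ref}. The expected error outside $T^*$, on $G$, is at most $CL^{2/3}\Phi\le C\Gamma_n\Phi$.

\emph{Step 6: conclusion.} Steps 3--5 give $\E\|\widetilde f-f\|^2\le C\Gamma_n\Phi$. By \eqref{eq:mise} and \eqref{eq:norm}, taking the infimum over $\KA$ yields
\[
\E\|\widetilde f-f\|^2\le C\Gamma_n\MISE^*(f),\qquad\|f\|^2/n\le C\,\MISE^*(f).
\]
For every $h'\in\mathcal H$,
\[
\|\widehat f_{\widehat h}-f\|\le\|\widehat f_{h'}-f\|+2\|\widetilde f-f\|+(n\max\nolimits_iX_i)^{-1/2}.
\]
Since $n\ge3$, we have $\Pr(\max_iX_i\le u)\le(u\|f\|^2)^{3/2}$, and so $\E(1/\max_iX_i)\le3\|f\|^2$. Squaring, taking expectations and applying Corollary \ref{cor:ge} completes the proof.
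\end{proof}

Theorems \ref{thm:lower} and \ref{thm:upper} together prove \eqref{eq:price}.

\begin{remark}
The two factors of $\log\log n$ have different sources. A spike is hard to locate when it holds fewer than about $L=\log n/\log\log n$ observations. Even with its location known, a kernel in $\KA$ must reduce its bandwidth gradually towards the edges of the spike, which costs a further factor $\log L$ in variance. Inequality \eqref{eq:sparse} shows that no other configuration is more favourable to the best kernel.
\end{remark}

\section{Concluding remarks}\label{sec:end}

Within the class (A1)--(A3), and up to constant factors, choosing an asymmetric kernel amounts to choosing a bandwidth function. The different integrability conditions attached to the GE, gamma and RIG estimators reflect their bandwidth functions and not their distributional forms. The GE family, once its bandwidth is allowed to vary, matches the MISE of every kernel in the class. Selecting from the class costs a factor of order $\log n/(\log\log n)^2$ in the worst case, and no estimator can avoid this cost.

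The results have limits. They do not compare constants, which may matter at moderate sample sizes, and we have not optimised $\lambda(A)$. They do not cover mode-centred kernels, such as the first GE and first gamma kernels, unless these are recentred. Finally, the pilot tree can be computed by pruning, but the last minimisation over $\mathcal H$ is a theoretical rule, and we have not studied it numerically.

\end{document}
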